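# Sharp Memory–Computation Tradeoffs in Semi-Amortized Parametric Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-amortized solver stores solutions of a parametric problem offline and refines a retrieved solution with $K$ gradient calls online. Pan, Castellano, Shen and Mallada bounded the memory such a solver needs to reach accuracy $\varepsilon$ with projected gradient descent (PGD). Their upper and lower bounds have different exponents. We close these gaps. For $\mu$-strongly convex, $L$-smooth objectives with a $d_\Theta$-dimensional parameter, the memory complexity is $\Theta((\rho^{2K}/\varepsilon)^{d_\Theta})$, where $\rho=1-\mu/L$. This improves both earlier bounds. Under $\beta$-growth we determine the exponent and locate the phase transition in $K$, including its leading constant. For general convex objectives we show that memory is all or nothing. The lower bounds hold for arbitrary predictors and arbitrary data structures. We also determine the tradeoff when the online method is unrestricted: under strong convexity, $\rho$ is replaced by $1-\sqrt{\mu/L}$.

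## 1 Introduction

When similar optimization problems must be solved repeatedly under a deadline, part of the work can be done in advance. Semi-amortized optimization [2] uses that work to predict an initial point, which a few iterations then improve. Pan, Castellano, Shen and Mallada [1] measured the cost of this approach by the number $M(K,\varepsilon)$ of stored solutions needed for nearest-neighbor retrieval and $K$ PGD steps to solve every instance to accuracy $\varepsilon$.

Their bounds leave the exponent of $M(K,\varepsilon)$ open in each function class they study. The bounds also concern one online method, started at a stored solution. This leads to the following question.

> *What is the true memory cost of accuracy $\varepsilon$ with $K$ online steps, and can a better predictor, data structure or online method reduce it?*

Table 1 summarizes the answer. Throughout,
$$\rho=1-\mu/L,\qquad q=1-\sqrt{\mu/L},\qquad \gamma=(\beta-2)/\beta .$$

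**Table 1.** Order of $(\text{memory})^{1/d_\Theta}$ in the ranges covered by Theorems 1–4.

| Class, online method | Lower bound [1] | Upper bound [1] | This paper (both bounds) |
|---|---|---|---|
| Strongly convex, PGD | $\rho^K/\sqrt\varepsilon$ | $\rho^K/\varepsilon$ | $\rho^{2K}/\varepsilon$ |
| $\beta$-growth, PGD | $[\varepsilon^{-\gamma}-O(K)]_+^{1/(\beta\gamma)}$ | $[\varepsilon^{-\gamma}-\Omega(K)]_+^{1/\gamma}$ | $\varepsilon^{-1}(1-K/K_c)^{1/\gamma}$, with $K_c$ explicit |
| Convex, PGD | from the row above | $1/(K\varepsilon^2)$ | $1/\varepsilon$ below a threshold in $K$ |
| Strongly convex, any first-order method | none | that of PGD | $q^{2K}/\varepsilon$ |

**Paper contributions.**

- *Strongly convex regime (Theorem 1).* We determine the memory complexity in every decision dimension.
- *$\beta$-growth regime (Theorem 2).* We remove a factor $\beta$ between the exponents and find the asymptotically exact budget $K_c$ at which memory becomes unnecessary.
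- *Convex regime (Theorem 3).* We prove matching bounds, which [1] left open.
- *Arbitrary online methods (Theorem 4, Corollary 1).* We find the best tradeoff over all first-order methods, including randomized ones.
- *Meta proof framework (Theorem 5).* We turn a hard optimization problem into a hard parametric family that uses the full Lipschitz allowance in the parameter.

Section 2 discusses earlier work, Section 3 defines the model, Section 4 states the results, and Section 5 lists their limitations. The appendices contain the proofs.

## 2 Related Literature

**Amortized optimization and warm starts.** The closest work is [1], from which we take the model and the covering argument for upper bounds. Its hard families have Lipschitz solution maps. Its assumptions allow rougher maps, and our lower bounds exploit this. Generalization bounds for learned warm starts [3] concern random instances, whereas the guarantee here must hold for every parameter.

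**Exact rates for a single problem.** Taylor, Hendrickx and Glineur [4] proved that PGD contracts the objective gap by $\rho^2$. The tight convex rate and its Huber-function example are due to Drori and Teboulle [5], and the projected case is treated in [6]. Barzilai, Shamir and Zamani [7] showed that the objective values of gradient descent form a convex sequence. The exponent of the rate under $\beta$-growth is known [8], but I am not aware of an earlier determination of the constant in Theorem 2.

The rate $q^{2K}$ comes from the triple momentum method [9], and Drori and Taylor [10] proved it optimal. Drori [11] has since found the exact deterministic risk for unconstrained problems. Upadhyaya et al. [12] gave a proximal method with this rate in squared distance. We adapt the hard function of [10] and prove a function-value bound for projected triple momentum. No novelty is claimed for that method. None of these works involves offline memory.

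**Lower-bound techniques.** Placing independent bumps on a packing is the classical method of Kolmogorov and Tikhomirov [13]. We combine it with Moreau envelopes [14], with randomly hidden directions as in [15, 16], and with the usual union bound over advice strings.

## 3 Problem Setup

### 3.1 Parameterized convex optimization problem

Consider $f^\star(\theta)=\min_{x\in\mathcal X}f(x;\theta)$ for $\theta\in\Theta$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B(r)$ for the closed Euclidean ball of radius $r$ about the origin.

**Assumption 1.** The set $\mathcal X\subseteq\mathbb B(D)\subset\mathbb R^{d_\mathcal X}$ is compact and convex with nonempty interior. The set $\Theta\subset\mathbb R^{d_\Theta}$ is compact and convex, and carries an arbitrary norm $\|\cdot\|$.

**Assumption 2.** Each $f(\cdot;\theta)$ is convex with $L$-Lipschitz gradient on $\mathcal X$. For each $x\in\mathcal X$, the function $f(x;\cdot)$ is $L_\Theta$-Lipschitz.

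These define the *convex class*. In the *strongly convex class*, each $f(\cdot;\theta)$ is also $\mu$-strongly convex, with $0<\mu<L$. In the *$\beta$-growth class*, where $\beta>2$ and $\Phi>0$,
$$f(x;\theta)-f^\star(\theta)\ge\Phi\,\mathrm{dist}\big(x,\arg\min_{\mathcal X}f(\cdot;\theta)\big)^\beta\qquad(x\in\mathcal X).$$

**Assumption justification.** These are the classes of [1], where $L$ is written $L_{f,2}$. The Lipschitz constant in $x$ plays no role and is omitted. Convexity of $\Theta$ is needed only for the nearest-neighbor lower bounds. Upper bounds hold for every admissible $\mathcal X$. As in [1], **lower bounds are stated for $\mathcal X=\mathbb B(D)$.**

### 3.2 Semi-amortized optimization framework

A method *solves* an instance if it returns a point of $\mathcal X$ with objective gap at most $\varepsilon$. We use two sets $\mathcal A$ of online methods.

- $\mathrm{PGD}$ consists of $K$ steps $x^{k+1}=\Pi_\mathcal X(x^k-\nabla f(x^k;\theta)/L)$ from some $x^0\in\mathcal X$. The objective is nonincreasing, so the last iterate is the best.
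- $\mathrm{FO}$ consists of all deterministic procedures that query the value and gradient of $f(\cdot;\theta)$ at $K$ adaptively chosen points of $\mathcal X$ and then return a point of $\mathcal X$.

**Definition 1 (Memory complexity [1]).** For a family $f$, let $M_f(K,\varepsilon)$ be the least size of a set of stored parameters such that PGD, started at the stored solution of the nearest one, solves every $\theta\in\Theta$. The set may depend on $f$, and ties are broken by a fixed ordering of it. Let $M(K,\varepsilon)$ be the supremum of $M_f(K,\varepsilon)$ over the class.

**Definition 2 (Unrestricted strategies).** A strategy uses $\theta$ and its offline information to select a method in $\mathcal A$. It may be randomized, with a seed shared by the two phases. For every family in the class and every $\theta$, it must solve the instance with probability at least $3/4$.

- $M_\mathcal A(K,\varepsilon)$ is the least number of parameters the offline phase must examine. They may be chosen adaptively, and each reveals the entire function $f(\cdot;\theta_m)$.
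- $S_\mathcal A(K,\varepsilon)$ is the least number of bits the offline phase must store when it sees the entire family.

The first quantity covers every predictor trained on solved instances, and the second covers every data structure. For brevity, put
$$\underline M=\min\{M,\ 2M_{\rm PGD},\ 6S_{\rm PGD}\},\qquad \overline M=\max\{M,\ M_{\rm PGD}\},\qquad \underline M_{\rm FO}=\min\{2M_{\rm FO},\ 6S_{\rm FO}\}.$$

Let $N(\Delta)$ be the least number of closed balls of radius $\Delta/L_\Theta$, centered in $\Theta$, that cover $\Theta$. If $\Theta$ is a ball of radius $R_\Theta$, comparing volumes gives
$$(L_\Theta R_\Theta/\Delta)^{d_\Theta}\le N(\Delta)\le(1+2L_\Theta R_\Theta/\Delta)^{d_\Theta}.\tag{1}$$

## 4 Main results: memory–accuracy–computation tradeoff

### 4.1 Strongly convex case

**Theorem 1.** Let $K\ge0$ and suppose $\Delta:=\varepsilon\rho^{-2K}\le\mu D^2/3$. For the strongly convex class and every $d_\mathcal X\ge1$,
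$$N(12\Delta/\rho)\le\underline M\le\overline M\le N(\Delta/2).$$
In particular, if $\Theta$ is a ball,
$$\Big(\frac\rho{12}\cdot\frac{L_\Theta R_\Theta\,\rho^{2K}}{\varepsilon}\Big)^{d_\Theta}\le M(K,\varepsilon)\le\Big(1+4\,\frac{L_\Theta R_\Theta\,\rho^{2K}}{\varepsilon}\Big)^{d_\Theta}.$$
The upper bounds need no restriction on $\Delta$.

**Matching bounds.** As a function of $K$ and $\varepsilon$, the answer is the square of the lower bound in [1, Theorem 1]. It is smaller than the upper bound there by the factor $\rho^{Kd_\Theta}$. For $\mu\le L/2$, the two covering radii differ by a factor of at most 48. Nearest-neighbor retrieval is therefore order-optimal among all predictors.

**Source of the earlier gap.** If the solution map is Lipschitz, Lemma 2 shows that a cover of radius $\Theta(\sqrt\varepsilon\rho^{-K})$ suffices for $K\ge1$. No family of that kind can improve the lower bound of [1].

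Our hard family depends on $\Delta$, as is usual for minimax bounds. A single family also attains the exponent.

**Proposition 1.** Let $\mathcal X=\mathbb B(D)$ and let $\Theta$ be a ball. There are a strongly convex family $f$ and constants $c,\Delta_0>0$ such that, whenever $\Delta=\varepsilon\rho^{-2K}\le\Delta_0$,
$$M_f(K,\varepsilon)\ge\Big(\frac c{\Delta\log^2(1/\Delta)}\Big)^{d_\Theta}.$$

### 4.2 Convex with $\beta$-growth case

**Theorem 2.** Consider the $\beta$-growth class with $\Phi D^{\beta-2}<L/2$, and put
$$K_c=\frac{L}{2\gamma\,\Phi^{2/\beta}\,(2\varepsilon)^{\gamma}}.$$
For each $\eta\in(0,1)$ there is $\varepsilon_0=\varepsilon_0(\eta,\beta,\Phi,L,D)>0$ such that the following hold for $\varepsilon\le\varepsilon_0$.

(a) If $K\ge(1+\eta)K_c$, then $M=1$ and $M_{\rm PGD}=S_{\rm PGD}=0$.

(b) If $K\le(1-\eta)K_c$, then with $\Delta=\varepsilon(1-K/K_c)^{-1/\gamma}$,
$$N\big(12\beta2^\beta\Delta\big)\le\underline M\le\overline M\le N\big(\tfrac12\beta^{-1/\gamma}\Delta\big).$$
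The lower bound holds for all sufficiently large $d_\mathcal X$, depending on $\varepsilon$ and the other parameters. If $K\le(1-\eta)\gamma K_c$, it holds for every $d_\mathcal X\ge1$.

**Parameter restrictions.** The condition on $\Phi$ is weaker than the one in [1, Theorem 2]. Its non-strict form is necessary for the class on $\mathbb B(D)$ to contain a function minimized only at the origin.

**Phase transition in $K$.** When $\Theta$ is a ball and $K$ is below the threshold, the memory has order
$$\Big(\frac{L_\Theta R_\Theta}{\varepsilon}\Big)^{d_\Theta}\Big(1-\frac K{K_c}\Big)^{\beta d_\Theta/(\beta-2)},$$
with constants depending only on $\beta$ and $d_\Theta$. By comparison, the lower bound in [1] has order at most $\varepsilon^{-d_\Theta/\beta}$, and the upper bound there vanishes only at $2^{5+\gamma}K_c$.

### 4.3 General convex case

**Theorem 3.** For the convex class and every $d_\mathcal X\ge1$:

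(a) If $K<\frac{LD^2}{4\varepsilon}-\frac12$, then $N(8\varepsilon)\le\underline M\le\overline M\le N(\varepsilon/2)$.

(b) If $K\ge\frac{LD^2}{4\varepsilon}+\frac12$, then $M_{\rm PGD}=S_{\rm PGD}=0$. If $K\ge\frac{LD^2}{\varepsilon}+\frac12$, then also $M=1$.

**All or nothing.** Below the threshold, the best predictor needs the same order of memory as with no online steps. Above it, no memory is needed. At most one integer $K$ lies between the two regimes.

### 4.4 Arbitrary online methods

In this subsection the objectives are assumed convex (or strongly convex) and $L$-smooth on all of $\mathbb R^{d_\mathcal X}$. Lower bounds hold for sufficiently large $d_\mathcal X$, depending on the other parameters.

**Theorem 4.** Let $\Delta=\varepsilon q^{-2K}\le q\mu D^2/2$. For the strongly convex class,
$$\underline M_{\rm FO}\ge N(4\Delta/q),\qquad M_{\rm FO}\le N(q^2\Delta/40).$$

For $\mu\le L/4$, the two radii differ by at most an absolute constant. Without strong convexity, the choice of online method moves the threshold but leaves the order of the memory below it unchanged.

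**Corollary 1.** In every class, $M_{\rm FO}\le N(\varepsilon/2)$.

(a) In the convex class, $\underline M_{\rm FO}\ge N(6\varepsilon)$ if $K+1\le\sqrt{LD^2/(12\varepsilon)}$. If $K\ge\sqrt{2LD^2/\varepsilon}$, then $M_{\rm FO}=0$.

(b) In the $\beta$-growth class, suppose $\Phi(2D)^{\beta-2}\le L/16$, and put $K_a=(L\Phi^{-2/\beta}\varepsilon^{-\gamma})^{1/2}$. For sufficiently small $\varepsilon$, we have $\underline M_{\rm FO}\ge N(6\varepsilon)$ if $K+1\le K_a/28$, and $M_{\rm FO}=0$ if $K\ge C_\beta K_a$. Here $C_\beta$ depends only on $\beta$.

### 4.5 Memory-based acceleration analysis

Corollaries 1 and 2 of [1] give sufficient memory for prescribed convergence rates. Substituting target rates into Theorems 1 and 2 and using (1) gives the exact orders.

**Corollary 2.** Let $\mathcal X=\mathbb B(D)$, let $\Theta$ be a ball, fix $\alpha\in(0,1)$, and let $K\to\infty$.

(a) In the strongly convex class, $M(K,(\alpha\rho^2)^K)=\Theta(\alpha^{-Kd_\Theta})$ and $M(K,(\alpha\rho)^K)=\Theta(\max\{1,\rho/\alpha\}^{Kd_\Theta})$.

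(b) Under the hypotheses of Theorem 2, $M(K,K^{-1/(\alpha\gamma)})=\Theta(K^{d_\Theta/(\alpha\gamma)})$.

Thus any fixed improvement on the contraction factor $\rho^2$ costs exponential memory. The target $(\alpha\rho)^K$ used in [1] needs only bounded memory when $\alpha\ge\rho$.

### 4.6 Meta proof framework

**Definition 3.** A *gadget of height $H$* consists of a finite label set $W$ and objectives $h_{w,\lambda}$ of the relevant class, for $w\in W$ and $\lambda\in[0,1]$. The function $h_0=h_{w,0}$ must not depend on $w$, and
$$|h_{w,\lambda}-h_{w,\lambda'}|\le H|\lambda-\lambda'|\quad\text{on }\mathcal X.$$
Write $h_w=h_{w,1}$. The gadget is *hard for $\mathcal A$* if each method in $\mathcal A$ solves $h_w$ for at most half of the labels.

**Theorem 5.** If an online method solves every instance from every start with gap at most $\Delta$, then $N(\Delta/2)$ stored solutions and nearest-neighbor retrieval suffice. Conversely, suppose a gadget of height $H$ is hard for $\mathcal A$.

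(a) We have $2M_\mathcal A\ge N(2H)$ and $6S_\mathcal A\ge N(2H)$.

(b) If $\mathcal A=\mathrm{PGD}$ and $|W|=2$, then $M\ge N(4H)$.

(c) If $|W|\ge\max\{2,N(2H)\}$, and PGD fails on $h_w$ from every minimizer of every $h_{w',\lambda}$ with $w'\ne w$, then $M\ge N(2H)$.

The first assertion is the covering argument of [1]. To match it, we need gadgets whose height is comparable to the initial gap. Translating a quadratic by $\delta$ does not achieve this: it creates a gap of order $\delta^2$ but changes the function by order $\delta$ near the boundary of $\mathcal X$. We instead define the hard problem on a small set and extend it by a Moreau envelope. The height is then controlled by the values on that set alone.

## 5 Conclusion, Limitations, and Future Work

In all three classes, the worst-case memory is a covering number of $\Theta$. Its radius is, up to constants, the initial gap that the online method can tolerate, divided by $L_\Theta$. A better online method can enlarge this radius, while a better predictor cannot change its order.

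**Limitations and future work.** The bounds match up to constant factors in the radius, and hence up to factors exponential in $d_\Theta$ in the memory. Theorem 2 is asymptotic in $\varepsilon$ and excludes the window $|K/K_c-1|<\eta$. Its sharp constant and the lower bounds of Section 4.4 are proved only in high decision dimension. For nearest-neighbor retrieval, Theorem 3 locates the threshold only within a factor of about four. The dependence of the bit complexity $S_\mathcal A$ on $d_\mathcal X$ remains open, as does the need for the logarithm in Proposition 1.

## Appendix A. Meta proof framework (full version)

### A.1 Proof of Theorem 5

**Complexity upper bound.** Applying the Lipschitz condition twice gives, as in [1],
$$f(x^\star(\theta');\theta)-f^\star(\theta)\le2L_\Theta\|\theta-\theta'\|.$$
So a cover of radius $\Delta/(2L_\Theta)$ suffices.

**Planting.** A maximal separated set is a cover. Hence there are $N=N(2H)$ centers $\theta_i\in\Theta$ at pairwise distances greater than $2H/L_\Theta$. Put
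$$\lambda_i(\theta)=[1-L_\Theta\|\theta-\theta_i\|/H]_+ .$$
The *cells* $\{\lambda_i>0\}$ have disjoint closures. Given labels $w_1,\dots,w_N$, set $f(\cdot;\theta)=h_{w_i,\lambda_i(\theta)}$ in cell $i$, and $f(\cdot;\theta)=h_0$ outside the cells.

If $\theta$ and $\theta'$ lie in distinct cells $i$ and $j$, then
$$|f(x;\theta)-f(x;\theta')|\le2H-L_\Theta\|\theta-\theta_i\|-L_\Theta\|\theta'-\theta_j\|\le L_\Theta\|\theta-\theta'\|.$$
Otherwise the difference is at most $H|\lambda_i(\theta)-\lambda_i(\theta')|\le L_\Theta\|\theta-\theta'\|$ for a single $i$. So $f$ belongs to the class.

**Part (a).** Draw the labels independently and uniformly. For some value of its seed, a valid strategy solves at least $3N/4$ centers in expectation. Fix that seed.

Examining one parameter gives no more information than revealing one label. Given the revealed labels, the others remain uniform and the method selected at each center is fixed. The expected number of centers solved is thus at most $(N+M_\mathcal A)/2$. This gives $M_\mathcal A\ge N/2$.

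For each fixed string of $S$ bits, the number of centers solved is a sum of $N$ independent Bernoulli variables with means at most $1/2$. By Hoeffding's lemma, the expected maximum over the $2^S$ strings is at most $N/2+\sqrt{NS\ln2/2}$. Hence $S\ge N/(8\ln2)\ge N/6$.

**Part (b).** Let $W=\{+,-\}$. Joining the two paths gives a path of height $2H$ from $h_-$ to $h_+$. Plant it in $N(4H)$ cells, with $h_+$ at the centers and $h_-$ outside the cells.

Suppose cell $i$ contains no stored parameter, and let $\bar\theta$ be the one retrieved at $\theta_i$. Let $\theta'$ be the point of the segment $[\theta_i,\bar\theta]$ at distance $2H/L_\Theta$ from $\theta_i$. For every stored $\tilde\theta$,
$$\|\theta'-\tilde\theta\|\ge\|\theta_i-\tilde\theta\|-\|\theta_i-\theta'\|\ge\|\theta'-\bar\theta\|.$$
Equality requires that $\tilde\theta$ ties with $\bar\theta$ at $\theta_i$. So $\theta'$ also retrieves $\bar\theta$. One start must then solve both $f(\cdot;\theta_i)=h_+$ and $f(\cdot;\theta')=h_-$, which contradicts hardness. Every cell therefore contains a stored parameter.

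**Part (c).** Give the cells distinct labels. Every solution stored outside cell $i$ fails at $\theta_i$, so every cell contains a stored parameter. ∎

### A.2 Localization

Fix a compact convex set $C$ and $0\le\mu<L$, and put $\ell=L-\mu$. For a finite convex function $\phi$, define
$$\mathsf E[\phi](x)=\frac\mu2|x|^2+\min_{y\in C}\Big\{\phi(y)+\frac\ell2|x-y|^2\Big\},$$
and let $y(x)$ be the minimizer. The first property below is standard [14], and the other two follow directly from the definition.

- **(E1)** $\mathsf E[\phi]$ is $\mu$-strongly convex and $L$-smooth on the whole space. The map $y(\cdot)$ is monotone and nonexpansive, and $x-\nabla\mathsf E[\phi](x)/L=\rho\,y(x)$.
- **(E2)** $|\mathsf E[\phi]-\mathsf E[\tilde\phi]|\le\max_C|\phi-\tilde\phi|$ everywhere.
- **(E3)** If $\tilde\phi\le\phi$, with equality at the minimizer $\tilde y(x)$ for $\tilde\phi$, then $y(x)=\tilde y(x)$. The two envelopes then have the same value and gradient at $x$.

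**Lemma 1.** Let $\mu=0$, $\Phi'>\Phi$ and $\Phi D^{\beta-2}<L/2$. There is $\delta_0=\delta_0(\beta,\Phi,\Phi',L,D)\in(0,D]$ with the following property. If $z\in C\subseteq\mathbb B(\delta)$, $\delta\le\delta_0$, $\phi(z)=0$ and $\phi(y)\ge\Phi'|y-z|^\beta$ on $C$, then $\mathsf E[\phi](z)=0$ and $\mathsf E[\phi](x)\ge\Phi|x-z|^\beta$ on $\mathbb B(D)$.

*Proof.* The first claim is clear. Let $r=|x-z|>0$ and $\sigma=|y(x)-z|/r$. Then
$$\mathsf E[\phi](x)\ge\Phi'\sigma^\beta r^\beta+\tfrac L2(1-\sigma)^2r^2.$$
The first term suffices if $\sigma\ge\sigma_0:=(\Phi/\Phi')^{1/\beta}$. Otherwise it is enough that $\Phi r^{\beta-2}\le\frac L2(1-\sigma)^2$.

If $r\le\sqrt\delta$, this holds for small $\delta$ because $\sigma<\sigma_0<1$. If $r>\sqrt\delta$, it holds for small $\delta$ because $\sigma\le2\sqrt\delta$ and $r\le D+\delta$. ∎

## Appendix B. Convergence of PGD

The following estimates are essentially known [4, 6, 7]. We include a proof that uses the objective only on $\mathcal X$. Let $e_k$ be the gap at $x^k$, and let $r_k$ be the distance from $x^k$ to the set of minimizers.

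**Lemma 2.** For $0\le\mu<L$ and $m\ge1$:

(i) $e_{k+1}\le\rho^2e_k$;

(ii) $e_{k+1}\le\frac L2(r_k^2-r_{k+1}^2)$;

(iii) $e_{k+m}\le Lr_k^2/(4m-2)$.

*Proof.* Put $G(x)=Lx-\nabla f(x)$, $v=x^k-x^{k+1}$ and $g=G(x^k)-G(x^{k+1})$. Then
$$|g|^2\le\ell\langle g,v\rangle,\qquad|g|\le\ell|v|.$$
For $C^2$ functions this holds because $g=Av$ for a symmetric matrix $0\preceq A\preceq\ell I$. For general $f$, the same inequalities follow for pairs of interior points by mollification, and for all pairs by continuity.

The vector $g-\nabla f(x^{k+1})=G(x^k)-Lx^{k+1}$ is normal to $\mathcal X$ at $x^{k+1}$. Hence, for $u\in\mathcal X$,
$$f(u)\ge f(x^{k+1})+\langle g,u-x^{k+1}\rangle+\tfrac\mu2|u-x^{k+1}|^2.\tag{2}$$
Taking $u=x^k$ gives
$$e_k-e_{k+1}\ge\Big(\frac1\ell+\frac\mu{2\ell^2}\Big)|g|^2.\tag{3}$$
Taking $u$ optimal gives $|g|^2\ge2\mu e_{k+1}$. Thus $e_k\ge(1+\mu/\ell)^2e_{k+1}$, which is (i).

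Smoothness, convexity and the projection inequality give, for $u\in\mathcal X$,
$$f(x^{k+1})-f(u)\le L\langle v,x^{k+1}-u\rangle+\tfrac L2|v|^2=\tfrac L2\big(|x^k-u|^2-|x^{k+1}-u|^2\big).$$
Choosing the minimizer $u$ nearest to $x^k$ proves (ii).

Projection is nonexpansive, so $|x^{k+2}-x^{k+1}|\le|g|/L$. By (2) with $u=x^{k+2}$, followed by (3),
$$e_{k+1}-e_{k+2}\le|g|^2/L\le e_k-e_{k+1}.$$
So $(e_k)$ is a convex sequence, and (ii) gives $(2m-1)e_{k+m}\le\sum_{j=1}^{2m-1}e_{k+j}\le Lr_k^2/2$. ∎

## Appendix C. Proofs of Theorem 1 and Proposition 1

**Complexity upper bound.** Apply Lemma 2(i) and Theorem 5.

**Complexity lower bound.** Define $\delta\le D$ by $\mu\delta^2=3\Delta$. Identify $\mathbb R$ with the first coordinate axis, and take
$$C=[-\delta/\rho,\ \delta/\rho],\qquad h_{\pm,\lambda}=\mathsf E[\,y\mapsto\mp\lambda\mu\delta y_1\,].$$
By (E1) and (E2), this is a strongly convex gadget of height $H=\mu\delta^2/\rho=3\Delta/\rho$.

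For $h_+$ we have $y(x)=\Pi_C(x_1+\mu\delta/\ell)$. A PGD step is therefore
$$x\mapsto\Pi_{[-\delta,\delta]}\big(\rho x_1+(1-\rho)\delta\big).$$
Its fixed point $\delta$ is the minimizer. If $x^0_1\le0$, induction gives $x^K_1\le(1-\rho^K)\delta$. By strong convexity, the final gap is at least $\frac\mu2\rho^{2K}\delta^2=\frac32\varepsilon$.

By symmetry, every start with $x^0_1\ge0$ fails on $h_-$. The gadget is hard, and Theorem 5(a,b) applies. ∎

**Proof of Proposition 1.** The gadget built for $\Delta=2^{-j}$ is hard whenever $\varepsilon\rho^{-2K}\le2^{-j}$. Its functions differ from $h_\infty=\frac L2|x|^2$ by $O(2^{-j/2})$, uniformly on $\mathcal X$.

Along a diameter of $\Theta$, choose disjoint balls of radii $3R_j$, where $R_j=R_\Theta/(12j^2)$ and $j\ge j_0$. In ball $j$, plant gadget $j$ as in Theorem 5(b), with centers in the concentric ball of radius $R_j$. For large $j_0$, all its cells lie within radius $2R_j$. Between radii $2R_j$ and $3R_j$, interpolate linearly in the radius from its background $h_-$ to $h_\infty$. Use $h_\infty$ outside all the balls.

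Since $2^{-j/2}/R_j\to0$, the family is $L_\Theta$-Lipschitz for large $j_0$. If $2^{-j-1}<\varepsilon\rho^{-2K}\le2^{-j}$, the proof of Theorem 5(b) forces a stored parameter into every cell of ball $j$. By (1), there are at least $(\rho L_\Theta R_j2^j/12)^{d_\Theta}$ such cells. ∎

## Appendix D. Proof of Theorem 3

**Complexity upper bound.** The bound in (a) follows from monotonicity of PGD and Theorem 5. For (b), use Lemma 2(iii). The start $\Pi_\mathcal X(0)$ has $r_0\le D$, and every start has $r_0\le2D$.

**Complexity lower bound.** We use a two-sided version of the Huber example of [5].

**Lemma 3.** Let $\mu=0$, $\delta\le D$, and $C=[-\delta,\delta]$ on the first axis. Let $\omega$ be convex and nondecreasing on $[0,\infty)$, with $\omega(r)=2\varepsilon r/\delta$ for $r\le\delta$. Then
$$h_{\pm,\lambda}=\mathsf E[\,y\mapsto\omega(|y_1\mp\lambda\delta|)\,]$$
is a convex gadget of height $\delta\,\mathrm{Lip}(\omega|_{[0,2\delta]})$. It is hard for PGD if $(4K+2)\varepsilon<L\delta^2$.

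*Proof.* The height follows from (E2). Put $a=2\varepsilon/\delta$. A PGD step on $h_+$ is a nondecreasing function of $x_1$, equal to $\min\{x_1+a/L,\delta\}$ on $[0,\delta]$. So $x_1^0\le0$ implies $x^K_1\le Ka/L$. Since $\omega(|y_1-\delta|)\ge a(\delta-y_1)$,
$$h_+(x^K)\ge a(\delta-x^K_1)-\frac{a^2}{2L}\ge2\varepsilon-\frac{(4K+2)\varepsilon^2}{L\delta^2}>\varepsilon.$$
The minimum of $h_+$ is zero, so the start fails. By symmetry, starts with $x^0_1\ge0$ fail on $h_-$. ∎

Take $\delta=D$ and $\omega(r)=2\varepsilon r/D$. The height is $2\varepsilon$, and Theorem 5(a,b) completes the proof. ∎

## Appendix E. Proof of Theorem 2

Dividing $f$, $\varepsilon$, $\Phi$ and $L_\Theta$ by $L$, assume $L=1$. Put $\Psi_0=\Phi^{2/\beta}$ and $\tau=K/K_c$. Note that $1-\gamma=2/\beta$.

### E.1 Complexity upper bound

Let $u_k=(\Phi r_k^\beta)^{-\gamma}$. We may assume $r_k>0$, since otherwise a minimizer has been reached. Lemma 2(ii) and growth give $r_k^2\ge r_{k+1}^2(1+2\Psi_0/u_{k+1})$. Therefore
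$$u_{k+1}-u_k\ge\chi(u_{k+1}),\qquad\chi(u):=u\big[1-(1+2\Psi_0/u)^{-(\beta-2)/2}\big].$$
The function $\chi$ is positive and tends to $(\beta-2)\Psi_0$ as $u\to\infty$. It is increasing, because $t\mapsto1-(1+t)^{-(\beta-2)/2}$ is concave and vanishes at zero.

Since $r_k\le2D$, all increments are at least some $\kappa=\kappa(\beta,\Phi,D)>0$. Hence
$$u_k\ge u_0+\sum_{j=1}^k\chi(j\kappa)=u_0+(\beta-2)\Psi_0k-o(k),$$
uniformly over instances and starts. As $(\beta-2)\Psi_0K_c=\frac\beta2(2\varepsilon)^{-\gamma}$, we reach $u_k\ge(2\varepsilon)^{-\gamma}$ within $\frac2\beta K_c[1-(2\varepsilon)^\gamma u_0]_++o(K_c)$ steps.

At that point $r_k^2\le(2\varepsilon)^{1-\gamma}/\Psi_0$. By Lemma 2(iii), another $\lceil\gamma K_c+\frac12\rceil$ steps solve the instance. The total is at most
$$K_c\Big(\gamma+\frac2\beta\big[1-(2\varepsilon)^\gamma u_0\big]_+\Big)+o(K_c).\tag{4}$$
This is at most $(1+o(1))K_c$ for every start, which proves (a).

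For (b), suppose $e_0\le\beta^{-1/\gamma}\Delta$. If $\beta(1-\tau)\ge1$, then $e_0\le\varepsilon$ already. Otherwise, $u_0\ge e_0^{-\gamma}$ gives $(2\varepsilon)^\gamma u_0\ge\beta(1-\tau)$. Then (4) is at most $K-(1-\tau)K_c+o(K_c)$, which is at most $K$ for small $\varepsilon$. Apply Theorem 5.

### E.2 Complexity lower bound

Put $\Psi=\Psi_0/(1-\gamma\eta/2)$, and fix $\Phi'$ with $\Psi_0<\Phi'^{2/\beta}<\Psi$. All envelopes below have $\mu=0$.

**Every dimension.** Suppose $K\le(1-\eta)\gamma K_c$. Apply Lemma 3 with
$$\delta=(2\varepsilon/\Phi')^{1/\beta},\qquad\omega(r)=\max\{2\varepsilon r/\delta,\ \Phi'r^\beta\}.$$
The height is $\beta2^\beta\varepsilon$, and Lemma 1 gives $\beta$-growth. For small $\varepsilon$, we have $\delta^2/(4\varepsilon)\ge(1-\eta/2)\gamma K_c>K+\frac12$. Thus $\underline M\ge N(4\beta2^\beta\varepsilon)$, which implies the claim because $\Delta\ge\varepsilon$.

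We now treat the full range $\tau\le1-\eta$ in high dimension.

**Step 1: A slow gap profile.** For $t\ge0$, let
$$p(t)=\big((2\Delta)^{-\gamma}+(\beta-2)\Psi t\big)^{-1/\gamma}$$
until $p$ reaches $2\varepsilon$. Continue linearly with slope $-\Psi(2\varepsilon)^{1+\gamma}$ until $p$ reaches zero, and set $p=0$ afterwards. On the first piece $p'=-\beta\Psi p^{1+\gamma}$, so $p$ is convex. Moreover,
$$2\int_t^\infty p\le p(t)^{1-\gamma}/\Psi.\tag{5}$$
Indeed, on the linear piece the left side is $p^2(2\varepsilon)^{-1-\gamma}/\Psi$. This gives (5) there, with equality at the junction. On the first piece both sides have derivative $-2p$.

The profile reaches $\varepsilon$ at time
$$\frac{(2\varepsilon)^{-\gamma}}\Psi\Big(\frac\tau{\beta-2}+\frac12\Big)=\Big(1-\frac{\gamma\eta}2\Big)\big(\tau+\gamma(1-\tau)\big)K_c\ge K+\frac{\gamma\eta}2K_c .$$
Hence $p(K+1)>\varepsilon$ for small $\varepsilon$.

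**Step 2: Realizing the profile.** Choose an integer $T$ with $p(T)=0$. For $1\le t\le T$, define $c_t\ge0$ by $c_t^2=p(t-1)-2p(t)+p(t+1)$. Summing twice gives
$$p(j)=\sum_tc_t^2(t-j)_+\qquad\text{for integers }j\ge0.$$
Define $z,y^j\in\mathbb R^T$ by $z_t=tc_t$ and $y^j_t=\min\{t,j\}c_t$. Then $\sum_tc_t|y^j_t-z_t|=p(j)$. The identity $m^2=m+2\sum_{i=1}^{m-1}i$ and (5) give
$$|y^j-z|^2=p(j)+2\sum_{i>j}p(i)\le p(j)+\frac{p(j)^{2/\beta}}\Psi\le\Big(\frac{p(j)}{\Phi'}\Big)^{2/\beta}.\tag{6}$$
The last inequality holds for small $\varepsilon$, because $p(j)\le2\varepsilon\eta^{-1/\gamma}$ and $\Psi>\Phi'^{2/\beta}$.

**Step 3: The gadget.** Let $\delta=(2\Delta/\Phi')^{1/\beta}$, $C=\mathbb B(\delta)$ and $a=\beta\Phi'(2\delta)^{\beta-1}$. By (6) with $j=0$, we have $|z|\le\delta$.

Take $m$ disjoint blocks of $T$ coordinates as the labels. For a label $w$, write $y_1,\dots,y_T$ for the coordinates in block $w$ and $y_\perp$ for the rest. Regard $z$ and the $y^j$ as supported in that block. Define
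$$\nu(y)=\sum_tc_t|y_t|+a|y_\perp|,\qquad h_{w,\lambda}=\mathsf E\big[\,y\mapsto\max\{\lambda\nu(y-\lambda z),\ \Phi'|y-\lambda z|^\beta\}\,\big].$$
The function $h_{w,0}$ does not depend on $w$. By Lemma 1, $h_{w,\lambda}$ has $\beta$-growth, minimum zero and unique minimizer $\lambda z$.

We have $|c|^2=p(0)-p(1)\le\beta\Psi(2\Delta)^{1+\gamma}$ and $\Psi\le2\Phi'^{2/\beta}$. Hence $|c|\delta\le2\sqrt{2\beta}\,\Delta\le\beta2^\beta\Delta=a\delta$, and $\nu$ is $2a$-Lipschitz. For $y\in C$, both entries of the maximum are therefore $6a\delta$-Lipschitz in $\lambda$. By (E2), the gadget has height $H=6\beta2^\beta\Delta$.

**Step 4: Starts that vanish on block $w$ fail.** Let $Q$ be the set of points whose block-$w$ part lies in $\mathrm{conv}\{y^0,\dots,y^T\}$. Equivalently, $y_t=c_t\pi(t)$ for a concave nondecreasing sequence $\pi$ on $\{0,\dots,T\}$ with $\pi(0)=0$ and $\pi(1)\le1$.

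On this convex hull, $\nu(y-z)$ is affine and $\Phi'|y-z|^\beta$ is convex. By (6), the former dominates at the vertices, and hence on the hull. The latter is $a$-Lipschitz on $C$, so
$$\nu(y-z)\ge\Phi'|y-z|^\beta\qquad\text{on }Q\cap C.\tag{7}$$

Let $x\in Q$ have sequence $\pi$, and let $y$ minimize $\nu(y-z)+\frac12|x-y|^2$ over $C$. By the Lagrange multiplier rule, $y$ is the unconstrained minimizer of $\sigma\nu(y-z)+\frac12|y-\sigma x|^2$ for some $\sigma\in(0,1]$. That problem separates over the block coordinates, giving
$$y_t=c_t\min\{t,\ \sigma(\pi(t)+1)\}.$$
The new sequence is concave, nondecreasing, zero at $t=0$ and at most one at $t=1$. So $y\in Q\cap C$. By (7), (E3) and (E1), $y$ is the PGD step from $x$ on $h_w$.

If $x^0$ vanishes on block $w$, induction gives $x^k\in Q$ and $x^k_t\le c_t\min\{t,k\}$. Consequently
$$h_w(x^K)\ge\nu(x^{K+1}-z)\ge p(K+1)>\varepsilon.$$
In particular, the hypothesis of Theorem 5(c) holds once $m\ge\max\{2,N(2H)\}$.

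**Step 5: Arbitrary starts.** Any $x^0\in\mathbb B(D)$ has norm at most $D\sqrt{2/m}$ on at least half of the blocks. For such a block $w$, compare $x^0$ with the start obtained by setting that block to zero. The PGD map is nonexpansive, and $h_w$ is $2D$-Lipschitz on $\mathcal X$. Thus
$$h_w(x^K)\ge p(K+1)-2D^2\sqrt{2/m}>\varepsilon$$
for large $m$. The gadget is hard, and Theorem 5(a,c) gives $\underline M\ge N(2H)$. ∎

## Appendix F. Proof of Theorem 4

Put $s=\sqrt{\mu/L}$, so that $q=1-s$ and $\rho=q(1+s)$.

### F.1 Complexity upper bound

In this subsection, subscripts index iterations. Starting from $z_0=v_0=x^0$, set
$$y_k=\frac{v_k+sz_k}{1+s},\qquad z_{k+1}=\Pi_\mathcal X\Big(qz_k+sy_k-\frac s\mu\nabla f(y_k)\Big),\qquad v_{k+1}=q^2v_k+(1-q^2)z_{k+1}.$$
This is a projected triple momentum method; compare [9, 12]. All its points are feasible, and computing $y_K$ takes $K$ gradients. By Theorem 5, it suffices to prove
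$$f(y_K)-f^\star\le20\,q^{2K-2}e_0,\qquad e_0=f(x^0)-f^\star.\tag{8}$$

**Step 1: Normalization.** Translate and scale so that $x^\star=0$ and $\mu=1$. Write
$$f(x)-f^\star=\tfrac12|x|^2+\langle c,x\rangle+g(x),\qquad c=\nabla f(0).$$
Then $g$ is convex and $\ell$-smooth with $\ell=\rho/s^2$, $g(0)=0$ and $\nabla g(0)=0$. All three terms are nonnegative on $\mathcal X$. We use the standard inequality
$$g(y)\le g(u)+\langle\nabla g(y),y-u\rangle-\tfrac1{2\ell}|\nabla g(y)-\nabla g(u)|^2.\tag{9}$$
Put $P_k=s\nabla g(y_k)$ and $\psi_k=\rho g(y_k)-\frac12|P_k|^2$. Taking $y=0$ and $u=y_k$ in (9) shows $\psi_k\ge0$.

The projection step reads
$$qz_k-P_k=z_{k+1}+r_{k+1},\qquad r_{k+1}=n_{k+1}+sc,\tag{10}$$
where $n_{k+1}$ is normal to $\mathcal X$ at $z_{k+1}$. The numbers $a_k=\langle n_k,z_k\rangle$ and $b_k=s\langle c,z_k\rangle$ are nonnegative, and $\langle r_k,z_k\rangle=a_k+b_k$.

**Step 2: A potential.** For $k\ge1$, the updates and (10) give
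$$y_k-q^2y_{k-1}=\tfrac s{1+s}\big((2+q)z_k-q^2z_{k-1}\big)=\tfrac s{1+s}\big(2z_k-qP_{k-1}-qr_k\big).$$
Apply (9) at $y=y_k$, with weight $\rho q^2$ for $u=y_{k-1}$ and weight $\rho(1-q^2)$ for $u=0$. The terms $\langle P_k,P_{k-1}\rangle$ cancel, leaving
$$\psi_k\le q^2\psi_{k-1}+2q\langle P_k,z_k\rangle-|P_k|^2-q^2\langle P_k,r_k\rangle.$$
By (10) and $\langle n_k,z_{k+1}\rangle\le a_k$,
$$2q\langle P_k,z_k\rangle-|P_k|^2=q^2|z_k|^2-|z_{k+1}|^2-|r_{k+1}|^2-2a_{k+1}-2b_{k+1},$$
$$-\langle P_k,r_k\rangle=\langle r_{k+1}+z_{k+1}-qz_k,\ r_k\rangle\le\tfrac12|r_{k+1}|^2+\tfrac12|r_k|^2+a_k+b_{k+1}.$$
Hence $V_k=\psi_{k-1}+|z_k|^2+\frac12|r_k|^2+a_k$ satisfies
$$V_{k+1}+b_{k+1}\le q^2V_k.\tag{11}$$
Since $\langle P_0,z_0\rangle\ge0$ and $\psi_0\ge0$,
$$V_1+b_1\le\psi_0+|qz_0-P_0|^2\le2\rho g(z_0)+|z_0|^2\le2e_0 .$$
So (11) also holds for $k=0$ if we define $V_0=2e_0/q^2$.

**Step 3: The final gap.** Put $U=q^{2K}V_0$. We bound the three terms of $f(y_K)-f^\star$.

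First, $|z_k|\le q^k\sqrt{V_0}$. Induction, using $2q+1-q^2\le2$, gives $|v_k|\le2q^k\sqrt{V_0}$. Thus $\frac12|y_K|^2\le2U$.

Second, (11) gives $\sum_{k\ge1}q^{-2k}b_k\le V_0$. Therefore
$$\langle c,v_K\rangle=q^{2K}\Big(\langle c,z_0\rangle+(1+q)\sum_{k=1}^Kq^{-2k}b_k\Big)\le\tfrac52U,$$
and $\langle c,y_K\rangle\le\langle c,v_K\rangle+b_K\le\frac72U$.

Third, by (10),
$$\rho g(y_K)\le\psi_K+\tfrac32\big(q^2|z_K|^2+|z_{K+1}|^2+|r_{K+1}|^2\big)\le\tfrac32q^2U+3V_{K+1}\le\tfrac92q^2U.$$
As $q^2\le\rho$, the three terms sum to at most $10U$. This proves (8).

### F.2 Complexity lower bound

**Lemma 4.** Let $H\le\mu D^2$ and $\varepsilon<q^{2K+1}H$. For large $d_\mathcal X$, there is a strongly convex gadget of height $H$ that is hard for $\mathrm{FO}$. The minimizers of all its functions lie in $\mathbb B(\sqrt{2H/\mu})$.

Taking $H=2\Delta/q$ and applying Theorem 5(a) proves the lower bound in Theorem 4. The construction is a localized and randomized form of the chain in [10].

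*Proof.* **Step 1: The gadget.** Define $\delta_j=q^j\delta_0$ and $a_j=\mu\delta_j/s$, choosing $\delta_0>0$ so that $a_0\delta_0/\rho=H$. Note that $a_j-a_{j+1}=\mu\delta_j$. Choose $\xi>0$ with $(K+1)a_0\xi<q^{2K+1}H-\varepsilon$.

Take $K+1$ disjoint blocks of $m\ge2(K+1)D^2/\xi^2$ coordinates. A label $w=(w_0,\dots,w_K)$ selects one coordinate in each block. Write $y_j$ for the coordinate selected in block $j$. Let $C=[0,\delta_0/\rho]^{d_\mathcal X}$, and define affine functions by
$$A_0(y)=-a_0y_0,\qquad A_{j+1}(y)-A_j(y)=a_{j+1}\big(y_j-y_{j+1}-a_j/\ell-\xi\big).\tag{12}$$
Then $A_j(y)=B_j-a_jy_j-\mu\sum_{t<j}\delta_ty_t$ for constants $B_j\le0$.

Put $\phi_k=\max_{j\le k}A_j$ and $h_{w,\lambda}=\mathsf E[\lambda\phi_K]$. Since $-H\le\phi_K\le0$ on $C$, the height is $H$. Also $h_{w,\lambda}(0)\le0$ and $h_{w,\lambda}(x)\ge\frac\mu2|x|^2-H$, which locates the minimizers.

**Step 2: A query reveals at most one coordinate.** Suppose $x_j\le\xi$ for all $j\ge k$, and let $y$ be the minimizer defining $\mathsf E[\phi_k](x)$. The function $\phi_k$ is $a_k$-Lipschitz in $y_k$, so $y_k\le\xi+a_k/\ell$. It does not depend on $y_j$ for $j>k$, so those coordinates are at most $\xi$. Since $y\ge0$, (12) gives $\phi_K(y)=\phi_k(y)$.

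By (E3), $h_w$ and $\mathsf E[\phi_k]$ have the same value and gradient at $x$. The latter function depends only on $w_0,\dots,w_k$.

Fix a method and draw $w$ uniformly. Consider the run in which query $x^k$, for $0\le k<K$, is answered using $\mathsf E[\phi_k]$. Call the output $x^K$. Each $x^k$ depends only on $w_0,\dots,w_{k-1}$ and has at most $D^2/\xi^2$ coordinates exceeding $\xi$.

With probability at least $1-(K+1)D^2/(m\xi^2)\ge\frac12$, we therefore have $x^k_j\le\xi$ for all $0\le k\le j\le K$. On this event, the run coincides with the true run on $h_w$, and its output satisfies $x_K\le\xi$.

**Step 3: Such an output fails.** Let $\bar x$ have selected coordinates $\delta_0,\dots,\delta_K$ and all others zero. Then $|\bar x|^2\le\delta_0^2/(1-q^2)\le H/\mu$, so $\bar x\in\mathcal X$.

Suppose $x_K\le\xi$. Replace $\phi_K$ by $A_K$, drop the constraint $y\in C$, and minimize over the other coordinates of $x$. This gives
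$$h_w(x)\ge B_K-a_K\xi-\frac\mu2\sum_{t<K}\delta_t^2-\frac{a_K^2+\mu^2\sum_{t<K}\delta_t^2}{2\ell}=B_K-a_K\xi-\frac\mu{2\rho}|\bar x|^2.$$

The point $\bar y=\bar x/\rho$ lies in $C$ and has $\bar y_j-\bar y_{j+1}=a_j/\ell$. By (12), $\phi_K(\bar y)\le A_K(\bar y)+Ka_0\xi$. Using $\bar y$ in the envelope,
$$h_w(\bar x)\le\frac\mu{2\rho}|\bar x|^2+A_K(\bar y)+Ka_0\xi=B_K-\frac\mu{2\rho}|\bar x|^2-\frac{(a_K-\mu\delta_K)\delta_K}\rho+Ka_0\xi.$$
Finally, $(a_K-\mu\delta_K)\delta_K/\rho=q^{2K+1}H$. The gap at $x$ is thus at least $q^{2K+1}H-(K+1)a_0\xi>\varepsilon$. ∎

## Appendix G. Proof of Corollary 1

**Complexity upper bound.** Returning the warm start gives $M_{\rm FO}\le N(\varepsilon/2)$. The accelerated projected method of [17, 18] queries only feasible points, and after $m$ gradients its gap is at most $2Lr_0^2/m^2$, where $r_0$ is the initial distance to the minimizers. Starting it at $\Pi_\mathcal X(0)$ proves the claim in (a).

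For (b), restart this method as in [19]. One step makes the gap at most $2LD^2$. By growth, $\lceil2^{1-j\gamma/2}K_a\rceil$ further steps reduce a gap of at most $2^j\varepsilon$ to at most $2^{j-1}\varepsilon$. Summing over $j$ gives $O_\beta(K_a)+O(\log(LD^2/\varepsilon))$ steps. This is at most $C_\beta K_a$ for small $\varepsilon$.

**Complexity lower bound.** If $s\le1/(2K+2)$, then $q^{2K+1}>1/e$. Lemma 4 then applies with $H=3\varepsilon$, provided $3\varepsilon\le\mu D^2$. For (a), take $\mu=L/(2K+2)^2$ and apply Theorem 5(a).

For (b), apply Lemma 4 with smoothness $L/2$ and $\mu=96\Phi^{2/\beta}\varepsilon^\gamma$. Then $s=\sqrt{192}/K_a\le1/(2K+2)$. The minimizers have norm at most $R=\sqrt{2H/\mu}=\frac14(\varepsilon/\Phi)^{1/\beta}$, and $R\le D$ for small $\varepsilon$.

Add $\frac L4(|x|-R)_+^2$ to every function of the gadget. This term is convex, $L/2$-smooth, nonnegative, independent of the label, and zero at all minimizers. It therefore preserves the minimizers, the height and hardness.

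It remains to check growth at distance $r\le2D$ from the minimizer. If $r\le4R$, strong convexity gives a gap of at least $\frac\mu2r^2\ge\Phi r^\beta$. If $r>4R$, then $|x|-R\ge r/2$, so the added term is at least $Lr^2/16\ge\Phi r^\beta$. Theorem 5(a) completes the proof. ∎
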